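\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\newcommand{\Ub}{\bar U}
\newcommand{\Up}{\bar U_{\perp}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf A short proof of the rank condition for low-rank approximated
Kalman--Bucy filters for linear time-invariant systems, with a correction for imaginary eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The low-rank approximated Kalman--Bucy filter replaces a large Riccati equation by Oja's flow and a Riccati equation of size $r$. We consider a linear time-invariant system whose $r$th and $(r+1)$st eigenvalues have different real parts, with the flow started on the dominant subspace and the Riccati equation at a positive definite matrix. Tsuzuki and Ohki stated that, for a controllable and observable system, the limiting filter is stable exactly when $r$ is at least the number of unstable eigenvalues, and that the error covariance then converges. A two-dimensional example shows that this statement needs a further condition at imaginary eigenvalues. We determine that condition and prove the statement in every case in which it is true. The corrected criterion assumes only detectability. Its proof quotes no result on Riccati equations: the closed-loop transition matrix is square integrable, so the Riccati solution has an integrable derivative.
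\end{abstract}

\section{Introduction}

The Kalman--Bucy filter \cite{KB} estimates the state of a linear system from noisy measurements by propagating an $n\times n$ covariance matrix. When $n$ is large, it is natural to propagate a matrix of small rank $r$ instead, and to ask how small $r$ may be.

Bonnabel and Sepulchre \cite{BS} studied such a low-rank approximated Kalman--Bucy (LRKB) filter, in which Oja's flow selects a subspace and a small Riccati equation is solved on it. Yamada and Ohki \cite{YO} changed the noise term of that equation and obtained bounded errors for a symmetric system matrix.

Tsuzuki and Ohki \cite{TO} treated general system matrices with a spectral gap at $r$. Their main theorem \cite[Thm.~3]{TO} asserts that, for a controllable and observable system, the limiting filter is stable if and only if $r$ is at least the number $r'$ of unstable eigenvalues, and that the error covariance is then bounded and convergent. Their proof classifies the equilibria of the flow in Jordan coordinates, transfers observability and controllability to the reduced system, and applies the classical convergence theorem for Riccati equations \cite{BJ}. Convergence of the flow from almost every initial point was established later \cite{KLS,TO25}. A two-sided projection that preserves minimality was also given in \cite{TO25}, and Ohki \cite{O26} used it to redefine the noise term of the filter.

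For the filter of \cite{TO}, controllability does not transfer, and the theorem is false as printed. We therefore prove a corrected statement, by an argument that has no use for controllability of the reduced system. The results, all under the same gap assumption, are these.

\begin{enumerate}
\item For a detectable system, with the filter initialized as in \cite{TO}, the limiting filter is stable if and only if $r\ge r'$ and the reduced system has no uncontrollable imaginary eigenvalue. The error covariance then converges (Theorem~\ref{thm:main}).
\item This gives \cite[Thm.~3]{TO} in every case in which it is true, in particular when the system matrix has no imaginary eigenvalue. For the noise term of \cite{O26}, it gives that theorem with no added condition (Corollary~\ref{cor}). Example~\ref{ex} shows that the exceptional case occurs.
\end{enumerate}

The proof dispenses with the classification of equilibria and with the classical Riccati theorem. No solution of the algebraic Riccati equation has to be constructed beforehand. Apart from linear algebra and linear differential equations, only the Hautus tests are quoted.

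Convergence of Riccati equations without stabilizability is a known subject \cite{PPGB,CW}, and we claim no novelty for the statements of Lemmas~\ref{lem:conv} and~\ref{lem:spec}. Their short proofs combine existing tools. The inverse covariance is a classical Lyapunov function for the filter \cite{An}. Reddy, Apte and Vadlamani \cite[Thm.~3.4]{RAV} used it to prove square integrability of the transition matrix for observable systems without process noise. The output-injection estimates are standard in linear-quadratic theory, and the factorization \eqref{eq:chandra} is the identity behind Kailath's Chandrasekhar-type algorithms \cite{Ka}. From \cite[Props.~5 and~8]{TO} we keep, and reprove, the eigenvector test for the reduced output and the block triangular form of the closed loop.

Section~\ref{sec:pre} recalls the filter and the claim to be proved. Section~\ref{sec:oja} sets up the dominant subspace and, for completeness, recovers the two theorems of \cite{TO} on the Oja flow. Section~\ref{sec:main} proves the main theorem, using nothing from Section~\ref{sec:oja} after Eq.~\eqref{eq:block}. Section~\ref{sec:con} concludes.

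\paragraph*{Notation}
We write $\top$ for the transpose, $\dagger$ for the conjugate transpose, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Symmetric matrices are ordered by positive semidefiniteness. Eigenvalues $\lambda_i(\cdot)$ are listed with multiplicity by decreasing real part. An eigenvalue is \emph{unstable} if its real part is nonnegative and \emph{imaginary} if its real part is zero. A matrix is \emph{stable} if it has no unstable eigenvalue. The spaces $L^1$ and $L^2$ are taken over $[0,\infty)$, and $\mathrm{St}(r,n)=\{U\in\mathbb R^{n\times r}\mid U^\top U=I_r\}$.

\section{Preliminary: the system and the low-rank filter}\label{sec:pre}

\subsection{The system}

Consider
\[
\dot x=Ax+Gw,\qquad y=Cx+Hv,
\]
where $A,G\in\mathbb R^{n\times n}$, $C\in\mathbb R^{p\times n}$, $HH^\top>0$, and $w,v$ are independent standard white noises. Multiplying $y$ by $(HH^\top)^{-1/2}$, we may and do take $HH^\top=I_p$. As in \cite{TO}, the rank $r\in\{1,\dots,n-1\}$ satisfies
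\begin{equation}\label{eq:gap}
\re\lambda_r(A)>\re\lambda_{r+1}(A)
\end{equation}
throughout. The number of unstable eigenvalues of $A$ is denoted by $r'$.

We use the Hautus tests \cite[Ch.~3]{ZDG} in the following form. The pair $(A,G)$ is controllable if and only if no left eigenvector $\xi^\dagger$ of $A$ satisfies $\xi^\dagger G=0$. The pair $(C,A)$ is detectable, meaning that $A-KC$ is stable for some real $K$, if and only if $\ker C$ contains no eigenvector of $A$ with an unstable eigenvalue. Observable pairs are detectable.

\subsection{The low-rank filter}

Put $A_U=U^\top AU$, $G_U=U^\top G$ and $C_U=CU$. The LRKB filter is $\dot{\tilde x}=A\tilde x+PC^\top(y-C\tilde x)$, where $P=URU^\top$ and
\begin{align}
\dot U&=(I_n-UU^\top)AU, & U(0)&\in\mathrm{St}(r,n),\label{eq:oja}\\
\dot R&=A_UR+RA_U^\top+G_UG_U^\top-RC_U^\top C_UR, & R(0)&>0.\label{eq:R}
\end{align}
The Oja flow \eqref{eq:oja} is tangent to the compact manifold $\mathrm{St}(r,n)$, so its solution stays there for all time. The covariance $V(t)\ge0$ of the error $\tilde x-x$ obeys
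\begin{equation}\label{eq:V}
\dot V=(A-PC^\top C)V+V(A-PC^\top C)^\top+N,\qquad N:=GG^\top+PC^\top CP.
\end{equation}

Theorem 3 of \cite{TO} assumes that $(A,G,C)$ is controllable and observable and that $U(0)$ lies in the set $\mathcal U$ defined below. With $P_r=\lim_{t\to\infty}P(t)$, its conclusion is:
\begin{itemize}
\item[(T)] Stability of $A-P_rC^\top C$ is equivalent to $r\ge r'$, and it implies that $V(t)$ is bounded and tends to a steady state.
\end{itemize}

\section{Equilibria and convergence of the Oja flow}\label{sec:oja}

\subsection{Equilibria}

A point $U\in\mathrm{St}(r,n)$ is an equilibrium of \eqref{eq:oja} exactly when $AU=UA_U$, that is, when its range is $A$-invariant. By \eqref{eq:gap}, the generalized eigenvectors for $\lambda_1(A),\dots,\lambda_r(A)$ determine a real invariant subspace of dimension $r$, the \emph{dominant subspace}. Let $\mathcal U\subset\mathrm{St}(r,n)$ be the set of its orthonormal bases. Fix $\Ub\in\mathcal U$ and complete it to an orthogonal matrix $S=[\Ub\ \ \Up]$. Then
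\begin{equation}\label{eq:block}
S^\top AS=\begin{bmatrix}L_{11}&L_{12}\\0&L_{22}\end{bmatrix},
\end{equation}
where $L_{11}=A_{\Ub}$ has the eigenvalues $\lambda_1(A),\dots,\lambda_r(A)$ and $L_{22}$ has the others.

By \eqref{eq:gap}, $\|e^{-L_{11}t}\|\,\|e^{L_{22}t}\|$ decays exponentially. Thus
\[
X:=\int_0^\infty e^{-L_{11}t}L_{12}e^{L_{22}t}\,dt
\]
exists, and integrating the derivative of the integrand gives $L_{11}X-XL_{22}=L_{12}$. Consequently $Z:=\Ub^\top+X\Up^\top$ satisfies
\begin{equation}\label{eq:Z}
ZA=L_{11}Z,\qquad Z\Ub=I_r.
\end{equation}

\subsection{Stability and domain of attraction}

Part (i) below is known \cite{KLS,TO25}, and its proof is essentially that of \cite[Sec.~II-A and Rem.~1]{O27}. Parts (ii) and (iii) deduce Theorems 1 and 2 of \cite{TO} from it. The Schur basis used there differs from $S$ by a block diagonal unitary matrix, which does not affect the quantities in (iii).

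\begin{prop}\label{prop:oja}
{\rm(i)} If $ZU(0)$ is invertible, then $U(t)$ converges to an element of $\mathcal U$.

{\rm(ii)} On $\mathrm{St}(r,n)$, the set $\mathcal U$ is locally asymptotically stable, and every nonempty closed set of equilibria disjoint from $\mathcal U$ is unstable.

{\rm(iii)} Suppose that $\delta:=\lambda_r(L_{11}+L_{11}^\top)-\lambda_1(L_{22}+L_{22}^\top)>0$. If $\|\Up^\top U(0)\|^2<\beta:=(1+4\|L_{12}\|^2/\delta^2)^{-1}$, then $U(t)$ converges to an element of $\mathcal U$.
\end{prop}

\begin{proof}
(i) Write $U_1=\Ub^\top U$ and $U_2=\Up^\top U$. Since $\dot U=AU-UA_U$, both $e^{-L_{11}t}ZU$ and $e^{-L_{22}t}U_2$ solve the linear equation $\dot\Xi=-\Xi A_{U(t)}$. By uniqueness,
\begin{equation}\label{eq:U2}
U_2(t)=e^{L_{22}t}\,U_2(0)\,(ZU(0))^{-1}e^{-L_{11}t}\,ZU(t),
\end{equation}
which decays exponentially. The polar decomposition $U_1=W(I_r-U_2^\top U_2)^{1/2}$ gives
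\[
\|U_2\|\le\operatorname{dist}(U,\mathcal U)\le\|U-\Ub W\|\le2\|U_2\|.
\]
The vector field in \eqref{eq:oja} is Lipschitz on $\mathrm{St}(r,n)$ and vanishes on $\mathcal U$. Hence $\dot U\in L^1$, and $U(t)$ has a limit in $\mathcal U$.

(ii) The matrix $ZU$ is orthogonal on $\mathcal U$, so its inverse is bounded nearby, and \eqref{eq:U2} gives asymptotic stability. For any $U$, the matrix $Z(U+s\Ub)=ZU+sI_r$ is invertible for small $s\ne0$. Orthonormalizing $U+s\Ub$ shows that (i) applies to a dense set of initial points. So a nonempty set at positive distance from $\mathcal U$ cannot be stable.

(iii) Here $\|e^{-L_{11}t}\|\,\|e^{L_{22}t}\|\le e^{-\delta t/2}$, so $1+\|X\|^2\le\beta^{-1}$. If $ZU(0)\eta=0$ for a unit vector $\eta$, then $U_1(0)\eta=-XU_2(0)\eta$, and
\[
1=\|U_1(0)\eta\|^2+\|U_2(0)\eta\|^2\le\beta^{-1}\|U_2(0)\eta\|^2<1.
\]
Hence $ZU(0)$ is invertible and (i) applies.
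\end{proof}

\section{Boundedness of the error covariance}\label{sec:main}

From now on $U(0)=\Ub\in\mathcal U$, so that $U(t)\equiv\Ub$. With $B=A_{\Ub}$, $\Gamma=G_{\Ub}$ and $D=C_{\Ub}$, Eq.~\eqref{eq:R} reads
\begin{equation}\label{eq:ric}
\dot R=BR+RB^\top+\Gamma\Gamma^\top-RD^\top DR,\qquad R(0)>0.
\end{equation}
The two lemmas below hold for an arbitrary real matrix $\Gamma$ with $r$ rows.

Let $F(t)=B-R(t)D^\top D$, and define $\Phi$ by $\dot\Phi=F\Phi$, $\Phi(0)=I_r$. Then \eqref{eq:ric} is the same as
\begin{equation}\label{eq:closed}
\dot R=FR+RF^\top+\Gamma\Gamma^\top+RD^\top DR.
\end{equation}
Variation of constants gives $R\ge\Phi R(0)\Phi^\top>0$ as long as $R$ exists. Multiplying \eqref{eq:ric} on both sides by $Y:=R^{-1}$, we obtain the inequality on which both lemmas rest:
\begin{equation}\label{eq:key}
\dot Y+YB+B^\top Y=D^\top D-Y\Gamma\Gamma^\top Y\le D^\top D.
\end{equation}

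\begin{lem}\label{lem:conv}
If $(D,B)$ is detectable, then $R(t)$ exists for all $t\ge0$ and converges to an equilibrium $R_\infty\ge0$ of \eqref{eq:ric}. The limit is the same for all $R(0)>0$.
\end{lem}

\begin{proof}
Choose $K$ such that $M=B-KD$ is stable. Completing the square in \eqref{eq:ric},
\[
\dot R=MR+RM^\top+\Gamma\Gamma^\top+KK^\top-(K-RD^\top)(K-RD^\top)^\top.
\]
Therefore
\[
0<R(t)\le e^{Mt}R(0)e^{M^\top t}+\int_0^\infty e^{Ms}(\Gamma\Gamma^\top+KK^\top)e^{M^\top s}\,ds,
\]
so $R$ is bounded and exists for all $t\ge0$.

Since $YF=YB-D^\top D$, inequality \eqref{eq:key} gives $\frac{d}{dt}(\Phi^\top Y\Phi)\le-\Phi^\top D^\top D\Phi$. Hence $\int_0^\infty\Phi^\top D^\top D\Phi\,dt\le Y(0)$, and so $D\Phi\in L^2$. Now
\[
\dot\Phi=M\Phi+(K-RD^\top)D\Phi
\]
is a stable linear system with an input in $L^2$. Convolution with $e^{Mt}\in L^1$ preserves $L^2$, so $\Phi\in L^2$.

Differentiating \eqref{eq:ric} gives $\ddot R=F\dot R+\dot RF^\top$, whence
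\begin{equation}\label{eq:chandra}
\dot R=\Phi\,\dot R(0)\,\Phi^\top\in L^1.
\end{equation}
Thus $R(t)$ converges, and the limit is an equilibrium because \eqref{eq:ric} is autonomous.

Finally, the difference $\Delta=R_1-R_2$ of two such solutions satisfies $\dot\Delta=F_1\Delta+\Delta F_2^\top$. So $\Delta=\Phi_1\Delta(0)\Phi_2^\top\in L^1$, and its limit must be zero.
\end{proof}

\begin{lem}\label{lem:spec}
Let $(D,B)$ be detectable. The unstable eigenvalues of $F_\infty=B-R_\infty D^\top D$ are exactly the imaginary numbers $\lambda$ with $\operatorname{rank}[B-\lambda I_r\ \ \Gamma]<r$.
\end{lem}

\begin{proof}
Let $\xi^\dagger F_\infty=\lambda\xi^\dagger$ with $\xi\ne0$ and $\re\lambda\ge0$. Evaluating \eqref{eq:closed} at the equilibrium gives
\[
0=2(\re\lambda)\,\xi^\dagger R_\infty\xi+\|\Gamma^\top\xi\|^2+\|DR_\infty\xi\|^2.
\]
All three terms vanish, so $\xi^\dagger\Gamma=0$ and $\xi^\dagger B=\lambda\xi^\dagger$. This is the rank deficiency.

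Suppose that $\re\lambda>0$. Then also $\xi^\dagger R_\infty\xi=0$. As $\xi^\dagger$ annihilates the generalized eigenspaces of $B$ for all other eigenvalues, there is a generalized eigenvector $\eta$ for $\lambda$ with $\xi^\dagger\eta\ne0$. Fix $t$ and put $z(s)=e^{B(s-t)}\eta$. By \eqref{eq:key}, $\frac{d}{ds}(z^\dagger Yz)\le\|Dz\|^2$, and integration over $[0,t]$ yields
\[
\eta^\dagger Y(t)\eta\le\|Y(0)\|\,\|e^{-Bt}\eta\|^2+\int_0^\infty\|De^{-Bs}\eta\|^2\,ds.
\]
The right side is bounded in $t$, because $e^{-Bs}\eta$ decays exponentially. By the Cauchy--Schwarz inequality,
\[
0<|\xi^\dagger\eta|^2\le\bigl(\xi^\dagger R(t)\xi\bigr)\bigl(\eta^\dagger Y(t)\eta\bigr)\longrightarrow0,
\]
a contradiction. Hence $\re\lambda=0$.

Conversely, let $\xi^\dagger B=\lambda\xi^\dagger$ and $\xi^\dagger\Gamma=0$, with $\xi\neq0$ and $\re\lambda=0$. Evaluating \eqref{eq:ric} at the equilibrium gives $\|DR_\infty\xi\|^2=0$, so $\xi^\dagger F_\infty=\lambda\xi^\dagger$.
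\end{proof}

We can now state and prove the rank condition.

\begin{thm}\label{thm:main}
Assume \eqref{eq:gap}, let $(C,A)$ be detectable, and let $U(0)=\Ub\in\mathcal U$ and $R(0)>0$. Then $P(t)$ converges to a matrix $P_r$ that depends on neither $\Ub$ nor $R(0)$, and $A_\infty:=A-P_rC^\top C$ has the following properties.

{\rm(a)} $A_\infty$ is stable if and only if $r\ge r'$ and
\begin{equation}\label{eq:N}
\operatorname{rank}[A_{\Ub}-i\omega I_r\ \ G_{\Ub}]=r\quad\text{for all }\omega\in\mathbb R.
\end{equation}

{\rm(b)} If $A_\infty$ is stable, then $V(t)$ is bounded and converges to the unique solution $V_\infty$ of
\[
A_\infty V_\infty+V_\infty A_\infty^\top+N_\infty=0,\qquad N_\infty:=GG^\top+P_rC^\top CP_r.
\]

{\rm(c)} If $A_\infty$ is not stable and $(A,G)$ is controllable, then $V(t)$ is unbounded.
\end{thm}

\begin{proof}
If $B\eta=\lambda\eta$ and $D\eta=0$, then $A\Ub\eta=\lambda\Ub\eta$ and $C\Ub\eta=0$. So $(D,B)$ is detectable by the Hautus test, and Lemma~\ref{lem:conv} gives $P(t)\to P_r=\Ub R_\infty\Ub^\top$ for every $R(0)>0$. Replacing $\Ub$ by $\Ub W$ with $W$ orthogonal turns solutions $R$ into $W^\top RW$, and so leaves $P_r$ unchanged.

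(a) By \eqref{eq:block} and $\Up^\top P_r=0$,
\[
S^\top A_\infty S=\begin{bmatrix}F_\infty&*\\0&L_{22}\end{bmatrix}.
\]
The block $L_{22}$ is stable exactly when $r\ge r'$. By Lemma~\ref{lem:spec}, the block $F_\infty$ is stable exactly when \eqref{eq:N} holds.

(b) Write \eqref{eq:V} as $\dot V=\mathcal L(t)V+N(t)$. The linear maps $\mathcal L(t)$ converge to $\mathcal L:E\mapsto A_\infty E+EA_\infty^\top$. This map is stable, since $e^{\mathcal Ls}E=e^{A_\infty s}Ee^{A_\infty^\top s}$. Thus $V_\infty=-\mathcal L^{-1}N_\infty$ is well defined, and $E=V-V_\infty$ satisfies $\dot E=\mathcal L(t)E+o(1)$. Use the inner product
\[
\langle E_1,E_2\rangle=\int_0^\infty\operatorname{Tr}\bigl[(e^{\mathcal Ls}E_1)^\top e^{\mathcal Ls}E_2\bigr]\,ds,
\]
for which $2\langle E,\mathcal LE\rangle=-\operatorname{Tr}[E^\top E]$. As $\mathcal L(t)\to\mathcal L$, there is $c>0$ such that $\frac{d}{dt}\langle E,E\rangle\le-c\langle E,E\rangle+o(1)$ for large $t$. Hence $E\to0$. Being continuous and convergent, $V$ is bounded.

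(c) Let $\xi^\dagger A_\infty=\lambda\xi^\dagger$ with $\xi\ne0$ and $\re\lambda\ge0$. If $V$ were bounded, \eqref{eq:V} would give
\[
\frac{d}{dt}\,\xi^\dagger V\xi=2(\re\lambda)\,\xi^\dagger V\xi+\xi^\dagger N_\infty\xi+o(1)\ge\xi^\dagger N_\infty\xi+o(1),
\]
which forces $\xi^\dagger N_\infty\xi=0$. Then $\xi^\dagger G=0$ and $CP_r\xi=0$. The latter gives $\xi^\dagger A=\lambda\xi^\dagger$, contradicting controllability.
\end{proof}

For a time-invariant system with exact dominant subspaces, the noise term of \cite{O26} amounts to replacing $G_{\Ub}=\Ub^\top G$ by $ZG$, with $Z$ as in \eqref{eq:Z}. The theorem settles claim (T) for both choices.

\begin{cor}\label{cor}
Assume \eqref{eq:gap}, $U(0)=\Ub\in\mathcal U$ and $R(0)>0$, and let $(A,G,C)$ be controllable and observable.

{\rm(i)} Claim {\rm(T)} holds if and only if $r<r'$ or \eqref{eq:N} holds. In particular, it holds if $A$ has no imaginary eigenvalue, if $GG^\top>0$, if $(A_{\Ub},G_{\Ub})$ is controllable, or if $A$ is normal.

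{\rm(ii)} If $G_{\Ub}$ is replaced by $ZG$ in \eqref{eq:R}, then {\rm(T)} always holds.
\end{cor}

\begin{proof}
We begin with (ii). The proof of Theorem~\ref{thm:main} applies unchanged to $\Gamma=ZG$, which also turns into $W^\top\Gamma$ when $\Ub$ is replaced by $\Ub W$. If $\xi^\dagger$ is a left eigenvector of $A_{\Ub}$, then by \eqref{eq:Z} the row $\xi^\dagger Z$ is nonzero and is a left eigenvector of $A$. Hence $\xi^\dagger ZG\ne0$, which gives \eqref{eq:N} for $ZG$.

The equivalence in (i) follows from parts (a) and (b) of the theorem. Condition \eqref{eq:N} is immediate in the first three listed cases. If $A$ is normal, then $L_{12}=0$ and $Z=\Ub^\top$, so (ii) applies.
\end{proof}

Condition \eqref{eq:N} cannot be omitted for the original filter.

\begin{exa}\label{ex}
Take $n=2$, $r=1$, $H=1$ and
\[
A=\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad
G=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad
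C=\begin{bmatrix}1&0\end{bmatrix}.
\]
This system is controllable and observable, \eqref{eq:gap} holds, and $r'=r$. With $\Ub=[1\ \ 0]^\top$ we have $A_{\Ub}=0$, $G_{\Ub}=0$ and $C_{\Ub}=1$. Thus $\dot R=-R^2$ and $P_r=0$, so $A_\infty=A$ is not stable. By Theorem~\ref{thm:main}(c), $V(t)$ is unbounded. Claim (T) therefore fails even if a simple zero eigenvalue is counted as stable.
\end{exa}

The step of \cite{TO} that fails is Proposition 6, which asserts that $(A_{\Ub},G_{\Ub})$ inherits controllability. Its proof multiplies a matrix of full row rank on the right by a tall matrix, and this can lower the rank. The gap is not confined to imaginary eigenvalues. If the upper left entry of $A$ in Example~\ref{ex} is changed to $1$, the reduced pair is not even stabilizable, so the classical Riccati theorem does not apply. Claim (T) is nevertheless true for that system, by Corollary~\ref{cor}.

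\section{Conclusion}\label{sec:con}

We considered the LRKB filter on the dominant subspace of a detectable time-invariant system with a spectral gap. Inequality \eqref{eq:key}, applied along the closed-loop dynamics, gives convergence of the reduced Riccati equation from any positive definite initial value. Applied along the open-loop dynamics, it excludes eigenvalues with positive real part from the limiting reduced closed loop. The rank condition of Tsuzuki and Ohki follows, with one exception: the reduced noise term must excite every retained mode on the imaginary axis.

\begin{thebibliography}{99}

\bibitem{KB} R.~E. Kalman and R.~S. Bucy, ``New results in linear filtering and prediction theory,'' \emph{J. Basic Eng.}, vol.~83, pp.~95--108, 1961.

\bibitem{BS} S.~Bonnabel and R.~Sepulchre, ``The geometry of low-rank Kalman filters,'' in \emph{Matrix Information Geometry}, Springer, 2012, pp.~53--68.

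\bibitem{YO} S.~Yamada and K.~Ohki, ``On a new low-rank Kalman--Bucy filter and its convergence property,'' in \emph{Proc. 52nd ISCIE Int. Symp. Stochastic Systems Theory and Its Applications}, 2021, pp.~16--20.

\bibitem{TO} D.~Tsuzuki and K.~Ohki, ``Low-rank approximated Kalman--Bucy filters using Oja's principal component flow for linear time-invariant systems,'' \emph{IEEE Control Syst. Lett.}, vol.~8, pp.~1583--1588, 2024. Statements are cited from arXiv:2403.03104.

\bibitem{BJ} R.~S. Bucy and P.~D. Joseph, \emph{Filtering for Stochastic Processes with Applications to Guidance}, 2nd ed., Chelsea, 1987.

\bibitem{KLS} Y.-C. Kuo, H.-E. Lin, and S.-F. Shieh, ``Asymptotic analysis of generalized orthogonal flows,'' \emph{Linear Algebra Appl.}, vol.~717, pp.~1--25, 2025.

\bibitem{TO25} D.~Tsuzuki and K.~Ohki, ``Global convergence of Oja's component flow for general square matrices and its applications,'' arXiv:2510.00801.

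\bibitem{O26} K.~Ohki, ``On the Oja-flow-based low-rank approximation of Kalman--Bucy filters for linear time-varying systems,'' arXiv:2607.29034.

\bibitem{PPGB} M.-A. Poubelle, I.~R. Petersen, M.~R. Gevers, and R.~R. Bitmead, ``A miscellany of results on an equation of Count J.~F. Riccati,'' \emph{IEEE Trans. Automat. Control}, vol.~31, pp.~651--654, 1986.

\bibitem{CW} F.~M. Callier and J.~Winkin, ``Convergence of the time-invariant Riccati differential equation towards its strong solution for stabilizable systems,'' \emph{J. Math. Anal. Appl.}, vol.~192, pp.~230--257, 1995.

\bibitem{An} B.~D.~O. Anderson, ``Stability properties of Kalman--Bucy filters,'' \emph{J. Franklin Inst.}, vol.~291, pp.~137--144, 1971.

\bibitem{RAV} A.~S. Reddy, A.~Apte, and S.~Vadlamani, ``Asymptotic properties of linear filter for noise free dynamical system,'' arXiv:1901.00307.

\bibitem{Ka} T.~Kailath, ``Some new algorithms for recursive estimation in constant linear systems,'' \emph{IEEE Trans. Inform. Theory}, vol.~19, pp.~750--760, 1973.

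\bibitem{ZDG} K.~Zhou, J.~C. Doyle, and K.~Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.

\bibitem{O27} K.~Ohki, ``Transfer-error analysis of two-sided Oja-flow model reduction,'' arXiv:2612.41024.

\end{thebibliography}

\end{document}
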